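\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\mathbf a}
\newcommand{\bw}{\mathbf w}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Why Are the Gram Matrices of Shallow $\ReLU^p$ Networks
Ill-Conditioned? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp spectral estimate of He, Liang, Zhao and
Zhong for shallow networks with $\ReLU^p$ activation. For $N$ evenly spaced
biases, the $j$-th eigenvalue of the Gram matrix of $k$-th derivatives has
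order $Nj^{-2-2(p-k)}$, uniformly in $1\le j\le N$, so the condition number has
order $N^{2+2(p-k)}$. The proof applies the min--max principle to two explicit
subspaces, and otherwise needs only integration by parts and the
Cauchy--Schwarz inequality. It uses no B-splines, Toeplitz matrices or Fourier
analysis. It also covers $k=p$ and quasi-evenly spaced biases, where it improves
their lower bound for the condition number by a factor of $N$.
\end{abstract}

\section{Introduction}

A shallow neural network (SNN) with a frozen first layer is a linear combination
of fixed neurons. When it is used to solve a linear elliptic equation, both
Physics-Informed Neural Networks (PINNs) and the Deep Ritz Method (DRM) lead to
a quadratic problem governed by a Gram matrix of derivatives of the neurons. The
eigenvalues of this matrix determine how much a direct solver amplifies rounding
errors and how fast gradient descent reduces each mode of the error.

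He, Liang, Zhao and Zhong~\cite{HLZZ} analyzed these matrices for the activation
$\ReLU^p$ on an interval. Their main theorem~\cite[Theorem~3.7]{HLZZ} gives the
decay of the whole spectrum, and the order of the condition number, for evenly
spaced biases. Their discussion of direct and iterative solvers rests on it. Its
proof passes to a B-spline basis and then appeals to results on matrix products,
spline stability and Toeplitz matrices.

In this work, we prove the theorem directly from one observation: \emph{a
neuron is a polynomial on every interval that does not contain its breakpoint}.
Cut the domain into equal cells. On each cell, the network is the sum of the
neurons that break there and one polynomial. Requiring these polynomials to
vanish gives the upper bound for the eigenvalues. Testing against a function
orthogonal to them gives the lower bound.

The note contributes the following.
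\begin{itemize}
\item A self-contained proof of~\cite[Theorem~3.7]{HLZZ}, which treats all
widths and all eigenvalues, including the extreme ones, in the same way.
\item The same estimate, by the same proof, for $k=p$ and for quasi-evenly
spaced biases.
\item The bound $\Omega(N^{2+2(p-k)})$ for the condition number with arbitrary
weights $\pm1$, in place of $\Omega(N^{1+2(p-k)})$
in~\cite[Theorem~3.6]{HLZZ}.
\end{itemize}

Section~\ref{sec_related} describes the earlier proofs and the origin of our
tools. Section~\ref{sec_main} sets up the cells and states the theorem.
Section~\ref{sec_general} treats weights of both signs and shows the limits of
the statement, and Section~\ref{sec_conclude} concludes. The proofs are in
Appendix~\ref{sec_proofs}.

\section{Related Works}\label{sec_related}

We first credit the classical ideas that we use, and then compare the existing
proofs for neural networks.

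\subsection{Classical methods}

Bounding eigenvalues by cutting the domain into cells and applying the min--max
principle goes back to Weyl and Courant; see~\cite[Chapter~VI]{CH}. Our upper
bound is a dual form of piecewise polynomial approximation, as used by Birman
and Solomjak~\cite{BS}. Its subspace consists of vectors with vanishing moments
on blocks, which also underlie the bases of Alpert et al.~\cite{ABCR}. Our lower
bound adapts the standard use of disjoint bump functions in estimating widths of
Sobolev classes~\cite{Pinkus}. Its test function is a Legendre polynomial,
written by Rodrigues' formula. A related eigenvalue problem for natural splines
was studied by Utreras~\cite{Utreras}. We claim none of these devices as new.
Our contribution is to apply them directly to the Gram matrix of the neurons.

\subsection{Gram matrices of shallow networks}

Hong et al.~\cite{Hong} settled the case $p=1$, $k=0$ for evenly spaced biases
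by passing to the hat basis. Zhang et al.~\cite{Zhang} compared the matrix with
an integral operator, which allows quasi-evenly spaced biases but loses a factor
of $N$ in the condition number. Both methods are extended to $\ReLU^p$
in~\cite{HLZZ}, the work closest to ours.

The proof of the sharp estimate in~\cite[Appendix~A.3]{HLZZ} has four
ingredients: the formula for B-splines as finite differences of neurons, an
eigenvalue inequality for congruent matrices, the Riesz basis property of
B-splines, and the Avram--Parter theorem. Two of these need a supplement. The
Riesz basis property is required for B-splines cut off at an endpoint. Also, a
limiting distribution is unchanged when $o(N)$ singular values are altered, so
the Avram--Parter theorem alone does not give the order of the smallest one. The
required bounds for the individual singular values of a higher-order difference
matrix are a separate result, proved by G\"unt\"urk et
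al.~\cite[Proposition~3.1]{GPSY}. With these supplements, this is the simplest
earlier proof that we know. The proof below uses neither the four ingredients
nor the supplements.

Sharp estimates are also known in higher dimensions. X.~Liu, Mao and
Xu~\cite{LMXsphere} obtained them on spheres, using spherical harmonics and
localized kernels. Y.~Liu, Mao and Xu~\cite{LMXdomain} obtained them on bounded
domains for neurons multiplied by a smooth cutoff, using dyadic Fourier
estimates. Both works allow quasi-uniform parameters and derivatives up to the
degree of the activation. Their matrices differ from the one considered here,
and their arguments require considerably more analysis.

\section{$\ReLU^p$ Neural Networks on an Interval}\label{sec_main}

Fix integers $p\ge1$ and $0\le k\le p$, and put
\[
m=p-k,\qquad r=m+1,\qquad h=2/N .
\]
We write $z_+^m=z^m$ for $z>0$ and $z_+^m=0$ otherwise. For
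$\sigma(z)=\ReLU^p(z)=z_+^p$, we have $\sigma^{(k)}(z)=(p!/m!)\,z_+^m$ almost
everywhere. The constants in $O$, $\Omega$ and $\Theta$ depend only on $p$
and $k$.

\subsection{Gram matrices of two-layer networks}

For the network $\sum_{i=1}^Na_i\sigma(w_ix-b_i)$ on $(-1,1)$, the Gram matrix
of order $k$ is
\begin{equation}\label{eq_gram}
[\bG_\sigma^{(k)}]_{i,l}
=\int_{-1}^1w_i^kw_l^k\,\sigma^{(k)}(w_ix-b_i)\,\sigma^{(k)}(w_lx-b_l)\,dx .
\end{equation}
For the Poisson equation, PINN corresponds to $k=2$ and DRM to $k=1$. We denote
the eigenvalues by $\lambda_1\ge\dots\ge\lambda_N$ and the condition number by
$\kappa=\lambda_1/\lambda_N$.

The only fact about eigenvalues that we need is the min--max
principle~\cite[Section~4.2]{HJ}. For a real symmetric $N\times N$ matrix $\bA$
and $1\le j\le N$, it says the following.
\begin{itemize}
\item[(U)] If $\ba^\top\bA\ba\le M|\ba|^2$ on a subspace defined by fewer than
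$j$ linear equations, then $\lambda_j(\bA)\le M$.
\item[(L)] If $\ba^\top\bA\ba\ge M|\ba|^2$ on a subspace of dimension $j$, then
$\lambda_j(\bA)\ge M$.
\end{itemize}

\subsection{Shallow networks on a cell}

In the rest of this section all weights equal $1$, and we write
$\bG=\bG_\sigma^{(k)}$. We assume that
\begin{equation}\label{eq_bias}
b_i\in[-1,1],\qquad |b_i+1-(i-1)h|\le h/8,\qquad i=1,\dots,N .
\end{equation}
This includes the evenly spaced biases $b_i=-1+(i-1)h$. For large $N$, it also
includes quasi-evenly spaced biases in $[-1,1]$, which differ from these by
$o(N^{-1})$ uniformly in $i$.

The substitution $t=\frac12+(x+1)/h$ maps $(-1,1)$ onto
$(\frac12,N+\frac12)$. It sends $b_i$ to a point $t_i\ge\frac12$ with
$|t_i-(i-\frac12)|\le\frac18$. Therefore
\begin{equation}\label{eq_form}
\ba^\top\bG\ba=\gamma\int_0^{N+1/2}v(t)^2\,dt,\qquad
v(t)=\sum_{i=1}^Na_i(t-t_i)_+^m,\qquad
\gamma=\Big(\frac{p!}{m!}\Big)^2h^{2r-1},
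\end{equation}
where the integral may start at $0$ because $v$ vanishes on $(0,\frac12)$.

Given an integer $L\ge1$, define the cells $I_s=(sL,(s+1)L)$ and the blocks
$J_s=\{i:t_i\in I_s\}$ for $s=0,1,\dots$. Since $t_i\in(i-1,i)$, each block has
at most $L$ elements, and exactly $L$ if $(s+1)L\le N$. On $I_s$, the neurons
that break to the right vanish, and those that break to the left are
polynomials. Thus
\begin{equation}\label{eq_cell}
v(t)=\sum_{i\in J_s}a_i(t-t_i)_+^m+P_s(t)\quad\text{for }t\in I_s,\qquad
P_s(t)=\sum_{i:\,t_i<sL}a_i(t-t_i)^m .
\end{equation}
The polynomial $P_s$ has degree at most $m$, its $r$ coefficients are linear in
$\ba$, and $P_0=0$.

\subsection{Eigenvalues and condition number of the Gram matrix}

Removing $P_s$ from~\eqref{eq_cell} decouples the cells. We do this in two ways,
each time with $L$ of order $N/j$, and obtain the following.

\begin{theorem}\label{thm_main}
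Let $\sigma=\ReLU^p$ and $0\le k\le p$. Suppose that all weights equal $1$ and
that the biases satisfy~\eqref{eq_bias}. There are constants $c,C>0$, depending
only on $p$ and $k$, such that for all $N\ge1$ and $1\le j\le N$,
\begin{equation}\label{eq_main}
c\,Nj^{-2-2(p-k)}\le\lambda_j(\bG_\sigma^{(k)})\le C\,Nj^{-2-2(p-k)} .
\end{equation}
In particular, uniformly in $j$ and $N$,
\begin{equation}\label{eq_ratio}
\frac{\lambda_j}{\lambda_N}=\Theta\big((N/j)^{2+2(p-k)}\big),\qquad
\kappa(\bG_\sigma^{(k)})=\Theta\big(N^{2+2(p-k)}\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof_main}.
\end{proof}

Hence the Gram matrix has condition number $\Theta(N^{2p-2})$ for PINN with
$p\ge2$, and $\Theta(N^{2p})$ for DRM with $p\ge1$. In each method, the lowest
admissible power is the case $k=p$.

\begin{remark}\label{rem_statement}
For $k<p$ and evenly spaced biases, \eqref{eq_ratio}
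is~\cite[Theorem~3.7]{HLZZ}. Three points in that statement need comment. The
quotient is printed there as $\lambda_N/\lambda_j$, which is at most $1$, so its
reciprocal is meant. The symbol $\sim$ stands for two-sided bounds up to
constants, as it does in the proof given there. The weights are not specified,
but that proof uses the change of basis for $w_i=1$.
Proposition~\ref{prop_limits} shows that the statement would be false if $\sim$
meant that the ratio tends to $1$, or if the weights had arbitrary signs.
\end{remark}

\section{General Cases}\label{sec_general}

\subsection{Weights of both signs}

For $\bw\in\{-1,1\}^N$, let $\bG_\bw$ denote the matrix~\eqref{eq_gram}. It can
be singular, in which case we set $\kappa=\infty$. Comparing it with $\bG$ gives
a stronger form of~\cite[Theorem~3.6]{HLZZ}.

\begin{corollary}\label{cor_signs}
Let $0\le k\le p$ and assume~\eqref{eq_bias}. For every $\bw\in\{-1,1\}^N$, we
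have $\lambda_j(\bG_\bw)=O(Nj^{-2r})$ for $1\le j\le N$, and
$\lambda_j(\bG_\bw)=\Theta(Nj^{-2r})$ for $1\le j\le(N+1)/2$. Hence
\[
\kappa(\bG_\bw)=\Omega\big(N^{2+2(p-k)}\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{proof_signs}.
\end{proof}

\subsection{Limits of the statement}

The next two examples justify Remark~\ref{rem_statement}. They play no part in
the proof of Theorem~\ref{thm_main}.

\begin{proposition}\label{prop_limits}
Let $p-k=1$, and let the biases be evenly spaced.
\begin{enumerate}
\item[(a)] If all weights equal $1$, then
$\liminf_{N\to\infty}\lambda_1/\lambda_2\ge26$. Hence
$(\lambda_j/\lambda_N)/(N/j)^4$ cannot tend to $1$ for both $j=1$ and $j=2$.
\item[(b)] For every even $N\ge6$, there is $\bw\in\{-1,1\}^N$ such that
$\bG_\bw$ is nonsingular and $\kappa(\bG_\bw)=\Omega(N^6)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof_limits}.
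\end{proof}

\section{Discussion and Conclusion}\label{sec_conclude}

The exponent in Theorem~\ref{thm_main} can be read from a single cell of length
$L$. The square of a neuron contributes $L^{2(p-k)}$, the length of the cell
contributes $L$, and the number of neurons in it contributes another $L$. About
$j$ cells are needed to reach the $j$-th eigenvalue, which gives
$(N/j)^{2+2(p-k)}$. Each derivative in the loss lowers the degree of the neurons
by one, and so lowers the exponent by two.

The argument does not use translation invariance of the grid, which is why the
biases may be perturbed. It does use that each neuron fails to be a polynomial
on at most one cell. This is special to one dimension, and we do not recover the
multivariate results of~\cite{LMXsphere,LMXdomain}.

\appendix
\section{Proofs}\label{sec_proofs}

\subsection{Proof for Theorem~\ref{thm_main}}\label{proof_main}

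\begin{proof}
Fix $1\le j\le N$.

\emph{Upper bound.} Let $q=\lceil j/r\rceil$ and $L=\lfloor N/q\rfloor+1$. Then
$L\le2N/q\le2rN/j$ and $qL\ge N+1$, so the cells $I_0,\dots,I_{q-1}$ cover
$(0,N+\frac12)$ up to finitely many points. Consider the vectors $\ba$ for which
\[
P_1=\dots=P_{q-1}=0 .
\]
These are $r(q-1)<j$ linear equations. For such $\ba$, \eqref{eq_cell} and the
Cauchy--Schwarz inequality give
\[
v(t)^2\le L\cdot L^{2m}\sum_{i\in J_s}a_i^2
\qquad\text{for }t\in I_s,\quad 0\le s<q .
\]
Integrating over $I_s$ and summing over $s$, we get
$\ba^\top\bG\ba\le\gamma L^{2r}|\ba|^2$. By (U),
\begin{equation}\label{eq_upper}
\lambda_j\le\gamma\,(2rN/j)^{2r}.
\end{equation}

\emph{Lower bound.} Now let $L=\lfloor N/j\rfloor\ge N/(2j)$. The cells
$I_0,\dots,I_{j-1}$ lie in $(0,N)$, and their blocks have $L$ elements each.
Consider the $j$-dimensional space of vectors $\ba$ with
\[
a_i=c_s\quad\text{for }i\in J_s,\ 0\le s<j,\qquad a_i=0\quad\text{for }i>jL,
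\]
where $c_0,\dots,c_{j-1}$ are arbitrary. Put $\varphi(y)=y^r(1-y)^r$ and
$\varphi_s(t)=\varphi(t/L-s)$. The derivatives of $\varphi_s$ of orders
$0,\dots,m$ vanish at both ends of $I_s$. Integration by parts therefore gives
$\int_{I_s}P_s\varphi_s^{(r)}\,dt=0$ and, for $i\in J_s$,
\[
\int_{I_s}(t-t_i)_+^m\varphi_s^{(r)}\,dt
=(-1)^mm!\int_{t_i}^{(s+1)L}\varphi_s'\,dt=(-1)^rm!\,\varphi_s(t_i).
\]
The closed middle half of $I_s$ contains at least $L/3$ of the points
$i-\frac12$: one if $L=1$, and at least $\lfloor L/2\rfloor$ otherwise. For
these indices $t_i/L-s\in[\frac18,\frac78]$, so $\varphi_s(t_i)\ge10^{-r}$.
Since $\varphi_s\ge0$ on $I_s$, \eqref{eq_cell} yields
\[
\Big|\int_{I_s}v\,\varphi_s^{(r)}\,dt\Big|
=m!\,|c_s|\sum_{i\in J_s}\varphi_s(t_i)\ge\frac{L\,|c_s|}{3\cdot10^r}.
\]
By scaling, $\int_{I_s}(\varphi_s^{(r)})^2\,dt=AL^{1-2r}$ with
$A=\int_0^1(\varphi^{(r)})^2\,dy$. The Cauchy--Schwarz inequality now gives
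\[
\int_{I_s}v^2\,dt\ge\alpha L^{2r+1}c_s^2=\alpha L^{2r}\sum_{i\in J_s}a_i^2,
\qquad\alpha=\frac1{9\cdot100^rA}.
\]
Summing over $s$, we get $\ba^\top\bG\ba\ge\gamma\alpha L^{2r}|\ba|^2$. By (L),
\begin{equation}\label{eq_lower}
\lambda_j\ge\gamma\alpha\,\big(N/(2j)\big)^{2r}.
\end{equation}

The constant $\alpha$ depends only on $r$, and
$\gamma N^{2r}=2^{2r-1}(p!/m!)^2N$. Thus \eqref{eq_upper} and~\eqref{eq_lower}
prove~\eqref{eq_main}. Dividing by the case $j=N$ gives~\eqref{eq_ratio}.
\end{proof}

\subsection{Proof for Corollary~\ref{cor_signs}}\label{proof_signs}

\begin{proof}
Write $\ba=\ba_++\ba_-$, where $\ba_\pm$ is supported on $\{i:w_i=\pm1\}$. The
$(i,l)$ entries of $\bG_\bw$ and $\bG$ agree whenever $w_i=w_l$; for
$w_i=w_l=-1$, substitute $x\mapsto-x$ in~\eqref{eq_gram}. Let $(\bA,\bB)$ be
either $(\bG_\bw,\bG)$ or $(\bG,\bG_\bw)$. As $\bA$ is positive semidefinite,
\[
\ba^\top\bA\ba\le2\ba_+^\top\bA\ba_++2\ba_-^\top\bA\ba_-
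=2\ba_+^\top\bB\ba_++2\ba_-^\top\bB\ba_- .
\]
The right side is at most $2\lambda_j(\bB)|\ba|^2$ if both $\ba_+$ and $\ba_-$
are orthogonal to the first $j-1$ vectors of an ordered orthonormal eigenbasis
of $\bB$. These are $2j-2$ linear equations, so (U) gives
$\lambda_{2j-1}(\bA)\le2\lambda_j(\bB)$ when $2j-1\le N$. The two choices of
$(\bA,\bB)$ yield
\[
\lambda_j(\bG_\bw)\le2\lambda_{\lceil j/2\rceil}(\bG)\quad(j\le N),\qquad
\lambda_j(\bG_\bw)\ge\tfrac12\lambda_{2j-1}(\bG)\quad(2j-1\le N).
\]
The claims follow from Theorem~\ref{thm_main}.
\end{proof}

\subsection{Proof for Proposition~\ref{prop_limits}}\label{proof_limits}

\begin{proof}
(a) A positive factor does not change $\lambda_1/\lambda_2$, so we may replace
$\bG$ by the Gram matrix in $L^2(0,1)$ of the functions
$\psi_i(y)=(y-\tau_i)_+$, where $\tau_i=(i-1)/N$. For every $g\in L^2(0,1)$, we
have $\sum_i\langle\psi_i,g\rangle^2\le\lambda_1\|g\|^2$. For $g(y)=y^2$, we
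compute $\|g\|^2=1/5$ and $\langle\psi_i,g\rangle=(3-4\tau_i+\tau_i^4)/12$.
Convergence of Riemann sums gives
\begin{align*}
\liminf_{N\to\infty}\frac{\lambda_1}{N}
&\ge\frac5{144}\int_0^1(3-4\tau+\tau^4)^2\,d\tau=\frac{26}{324},\\
\lim_{N\to\infty}\frac{\operatorname{tr}\bG}{N}
&=\int_0^1\frac{(1-\tau)^3}{3}\,d\tau=\frac{27}{324}.
\end{align*}
Since $\lambda_2\le\operatorname{tr}\bG-\lambda_1$, we obtain
$\liminf\lambda_1/\lambda_2\ge26$. If the two ratios in the statement tended to
$1$, then $\lambda_1/\lambda_2$ would tend to $16$.

(b) Let $n=N/2+1$, so that $b_n=0$. Take $w_n=w_N=-1$ and all other weights
equal to $1$, and now put $\psi_i(x)=(w_ix-b_i)_+$. Up to the factor $(p!)^2$
and conjugation by a diagonal matrix of signs, $\bG_\bw$ is the Gram matrix of
the $\psi_i$ in $L^2(-1,1)$. On this interval,
\[
1=(\psi_1-\psi_2+\psi_N)/h,\qquad x=\psi_1-1,\qquad x_+=\psi_n+x .
\]
The span of the $\psi_i$ thus contains the $N$ independent functions $1$, $x$
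and $(x-b_i)_+$ for $2\le i\le N-1$. Hence $\bG_\bw$ is nonsingular.

The hat function $\psi_{n-1}-2x_++\psi_{n+1}$ has squared norm $2h^3/3$. By the
identities above, the coefficient of $\psi_N$ in its expansion is $2/h$. Its
Rayleigh quotient gives $\lambda_N(\bG_\bw)\le(p!)^2h^5/6$. Finally,
$\lambda_1(\bG_\bw)=\Omega(N)$ by Corollary~\ref{cor_signs}.
\end{proof}

\end{document}
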